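\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Local Minima of Deep Networks in Smoothed Quasi-polynomial Time by Annealed Block Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that split network training into layer-wise subproblems avoid backpropagation and accept nonsmooth activations. Their general theory has two gaps: 1) it stops at stationary points, which need not be local minima, and 2) its linear rates need local assumptions and start at an unknown time. We address both, in the sense of smoothed analysis, for the inequality-constrained formulation of Wang, Li and Zhao. Take any depth, widths, data, penalty and tolerance, and perturb the objective by an arbitrarily small Gaussian linear term, which the algorithm cannot choose. We give a layer-local algorithm, Annealed Block Minimization (ABM), that with high probability converges linearly to an exact strict local minimizer of the perturbed problem. The condition number at the limit is polynomial. The linear phase starts after quasi-polynomially many steps for ReLU networks, and after polynomially many for tanh or sigmoid networks with a small tolerance. The relaxation is essential: with exact equality constraints, even approaching a local minimizer is NP-hard for one ReLU unit, under every small perturbation. The upper bounds also hold for general smooth nonconvex functions, in quasi-polynomial time over a box and in polynomial time without constraints.
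\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) is the standard way to train a deep network, but little is guaranteed about the point that it returns. For a smooth loss, one can compute a point whose gradient and negative curvature are at most $\eta$, at a cost polynomial in $1/\eta$ \cite{jin}. Such a point can be far from every local minimizer. For losses built from the Rectified Linear Unit (ReLU), the usual guarantee is weaker: some average of nearby gradients is small \cite{zhang20}.

Alternating minimization offers another route. It treats the outputs of all layers as variables and replaces the nested loss by a sum of terms that couple adjacent layers \cite{mac,taylor,dladmm,zeng}. Wang, Li and Zhao \cite{mdlam} penalize the linear maps and allow each activation to deviate from its true value by a tolerance $\varepsilon$. Their mDLAM algorithm is designed to converge for all hyperparameters, and to do so at a linear rate.

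Two parts of this goal have remained open. \textbf{1. The limit need not be a local minimizer.} Theorem 1 of \cite{mdlam} asserts stationarity with respect to the weights. Other general analyses give critical points, which include saddles. \textbf{2. The linear rate is conditional.} Theorem 2 of \cite{mdlam} assumes local strong convexity, and its proof takes $\varepsilon$ so large that the inequalities are inactive. It gives no bound on the time at which the linear phase begins. These gaps reflect a real obstacle, since high-precision local optimization is hard in the worst case, already for quadratic functions \cite{ahmadi,fearnley}.

We show that a tiny random perturbation of the instance largely removes this obstacle. A generic linear perturbation, or \emph{tilt}, is known to make critical points nondegenerate \cite{dil}. That fact gives no useful running time. There can be exponentially many critical points, and the one that an algorithm approaches depends on the tilt. Our algorithm instead arrives at the given tilt along a random walk, and it re-optimizes at every step. A nearly degenerate solution profits from the next step of the walk. The total profit is bounded, and the final step looks like a typical step, so the final solution is unlikely to be nearly degenerate. Our contributions are as follows.
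\begin{itemize}
\item We prove that ABM converges linearly to an exact strict local minimizer of the tilted formulation of \cite{mdlam}, for every penalty and tolerance. No overparameterization or local convexity is assumed.
\item We bound the whole cost. Reaching distance $\eta$ from the minimizer takes $B^{O(\log N)}+B^{O(1)}\log(1/\eta)$ steps. Here $N$ is the number of variables, and $B$ is polynomial in the problem parameters, the inverse noise level and the inverse failure probability. For smooth activations and a small tolerance, the first term is $B^{O(1)}$.
\item We prove that the corresponding task is NP-hard for the unrelaxed ReLU problem. This gives a complexity-theoretic reason to relax the constraints.
\end{itemize}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} states the model and the algorithm, Section \ref{sec:analysis} gives the results, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

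\section{Related Work}\label{sec:related}
Three lines of work are closest to this paper.

\textbf{Convergence of alternating minimization for deep learning:} Convergence to critical points is known for block coordinate descent \cite{zeng} and for ADMM \cite{dladmm}. Cui et al.\ \cite{cui} compute directional stationary points of a penalized problem. Xu et al.\ \cite{xu} derive local rates from the Kurdyka--{\L}ojasiewicz exponent of the limit. Akiyama \cite{akiyama} proves convergence to global minima when the inputs are linearly independent. These results do not bound the cost of reaching a local minimizer on general data.

\textbf{Complexity of local optimization:} Finding a local minimizer of a quadratic function over a polytope is NP-hard \cite{ahmadi}. Finding a KKT point of a quadratic function over a box is CLS-complete \cite{fearnley}, and finding a high-precision stationary point without constraints is PLS-complete \cite{hollender}. Black-box methods cannot efficiently get near an approximately stationary point of a Lipschitz function \cite{kornowski}. For ReLU networks, testing stationarity is hard \cite{tian}, and training has been related to Max-Cut \cite{pilanci}. Our lower bound uses the same kind of encoding. Like \cite{ahmadi}, it forces every local minimizer to reveal the answer.

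\textbf{Generic and smoothed instances:} Generic tilts of semialgebraic problems have nondegenerate critical points \cite{dil}, and proximal methods avoid the resulting saddles of weakly convex functions \cite{davis}. These statements are asymptotic. Smoothed analysis \cite{spielman} is quantitative. It gives isolation of global optima \cite{beier}, and quasi-polynomial bounds for local search on Max-Cut with perturbed edge weights \cite{etscheid,chen}. To our knowledge, no subexponential smoothed bound was known for the continuous problems studied here.

We borrow several ideas. Choosing a random time at which a bounded potential moves slowly is familiar from stochastic localization \cite{eldan,elalaoui}. Following the leader under a random walk appears in online learning \cite{devroye}. Lemma \ref{lem:curv} adapts the ``improve or localize'' argument \cite{jin}. Lemma \ref{lem:clean} uses Robinson's normal map \cite{robinson} and, in the spirit of \cite{etscheid}, a union bound over only those variables that can still change state.

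\section{Model and Algorithms}\label{sec:model}
\begin{table}[h]
\centering\small
\begin{tabular}{cl}
\hline
Notation & Description\\ \hline
$W_l,\ z_l,\ a_l$ & Weights, pre-activations and activations of layer $l$.\\
$h_l,\ R,\ \Omega_l$ & Activation function, loss and regularizer.\\
$\rho,\ \varepsilon$ & Penalty parameter and tolerance.\\
$u\in\RR^N,\ \cC$ & Vector of all variables and its feasible set.\\
$\xi,\ \sigma$ & The given tilt and its noise level.\\
$\Lambda,\ p$ & Size bound of the instance and failure probability.\\
$S_\xi$ & One parallel sweep over all blocks.\\ \hline
\end{tabular}
\caption{Main notation. Variables carry the Euclidean norm, and derivatives the operator norm.}
\end{table}

\subsection{The Inequality Formulation and Its Perturbation}
Let $a_0=x$ be the matrix of training inputs, with one column per sample, and let $y$ be the labels. Training a network with $L$ layers is the following problem.
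\begin{problem}\label{p1}
Minimize $R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)$ subject to $z_l=W_la_{l-1}$ for $l\le L$ and $a_l=h_l(z_l)$ for $l<L$.
\end{problem}
For $\rho>0$ and $\varepsilon\ge0$, the relaxation of \cite{mdlam} is the case $\gamma=0$ of the next problem. We allow an optional ridge term, with $\gamma\ge0$, on the activations.
\begin{problem}\label{p2}
Minimize
\[
F=R(z_L;y)+\sum_{l=1}^L\Omega_l(W_l)+\frac\rho2\sum_{l=1}^L\|z_l-W_la_{l-1}\|^2+\frac\gamma2\sum_{l=1}^{L-1}\|a_l\|^2
\]
subject to $|a_l-h_l(z_l)|\le\varepsilon$ entrywise for $l<L$.
\end{problem}
\begin{assumption}\label{a1}
$R$ and the $\Omega_l$ are nonnegative and $C^3$. Each $h_l$ is either $C^3$ or a possibly leaky ReLU, $h_l(t)=\max(t,ct)$ with $0\le c<1$.
\end{assumption}
In a ReLU layer we keep the variables $(z_l,a_l)$. Each pair of matching entries then lies in the planar tube $\{(z,a):|a-h_l(z)|\le\varepsilon\}$. In a smooth layer we replace $a_l$ by the slack $b_l=a_l-h_l(z_l)$, whose entries lie in $[-\varepsilon,\varepsilon]$. Collect all variables in $u\in\RR^N$.

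Now $F$ is a $C^3$ function of $u$, and the feasible set is a product of real lines, intervals and tubes. We call these factors \emph{blocks}. Each is a \emph{simple set}: its nearest-point map is affine on each region cut out by a few points or lines, called \emph{walls} (Definition \ref{def:simple} and Lemma \ref{lem:simple}). This product structure is the only feature of the network that the analysis uses. Given a feasible starting point $u^0$, we therefore study the following problem.
\begin{problem}\label{p3}
Let $F\ge0$ be $C^3$ on $\RR^N$, and let $\cC$ be a product of simple sets. Given $\xi\sim\cN(0,\sigma^2I_N)$, find a local minimizer over $\cC$ of
\[
F_\xi(u)=F(u)-\ip{\xi}{u-u^0}.
\]
\end{problem}
The tilt $\xi$ is part of the input. The size of an instance is measured as follows.
\begin{assumption}\label{a2}
Let $\cK=\{u\in\cC:F(u)\le F(u^0)+1\}$. The number $\Lambda\ge\max(N,100,F(u^0))$ satisfies $\|u-u^0\|\le\Lambda$ on $\cK$. At all points within distance $4$ of $\cK$,
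\[
\|\nabla F\|\le\Lambda,\qquad \|\nabla^2F\|\le\Lambda/2,\qquad \|\nabla^3F\|\le\Lambda .
\]
\end{assumption}
Such a $\Lambda$ exists whenever $F$ is coercive on $\cC$, which is also assumed in \cite{mdlam}. Theorem \ref{thm:net} bounds it for standard networks.

\subsection{Annealed Block Minimization}
Let $P$ be the blockwise nearest-point map of $\cC$. A \emph{sweep} minimizes a separable quadratic upper bound of $F_\xi$ over all blocks in parallel:
\[
Q_\xi(u)=u-\frac{\nabla F(u)-\xi}{\Lambda},\qquad S_\xi(u)=P(Q_\xi(u)).
\]
For Problem \ref{p2}, each subproblem has a closed form and involves adjacent layers only.

\noindent\textbf{1. Update $W_l$ and $z_L$.} These variables are unconstrained. Their partial derivatives are $\nabla\Omega_l(W_l)+\rho(W_la_{l-1}-z_l)a_{l-1}^T$ and $\nabla R(z_L;y)+\rho(z_L-W_La_{L-1})$.

\noindent\textbf{2. Update a ReLU layer.} The partial derivatives in $z_l$ and $a_l$ are
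\[
g_l=\rho(z_l-W_la_{l-1}),\qquad g_l'=\rho W_{l+1}^T(W_{l+1}a_l-z_{l+1})+\gamma a_l .
\]
After the step $Q_\xi$, each pair of entries is projected jointly onto its tube.

\noindent\textbf{3. Update a smooth layer.} The partial derivatives in $z_l$ and $b_l$ are $g_l+h_l'(z_l)\circ g_l'$ and $g_l'$. After the step $Q_\xi$, the slack is clipped to $[-\varepsilon,\varepsilon]$.

Throughout, $0<\sigma\le\Lambda^{-3}$ and $e^{-\Lambda}\le p<1$, and we put
\[
B=\lceil\Lambda/(\sigma p)\rceil\ \ge\ \Lambda^4/p .
\]
Call an instance \emph{thin} if every block is $\RR$ or an interval $[-\varepsilon,\varepsilon]$ with $\varepsilon\le B^{-20}$. Set $m=1$ for thin instances and $m=\lceil\log_2(N+1)\rceil$ otherwise. For $0\le i\le m$, define
\begin{equation}\label{eq:par}
\sigma_i=B^{-12(i+1)},\quad r_i=B^4\sigma_i,\qquad \tau=\sigma_m,\quad M=(B\tau)^{-2},\quad J=B^4,\quad \delta=\tau/B .
\end{equation}
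Algorithm \ref{alg} first follows a random walk of tilts that ends at $\xi$. It then runs plain sweeps. Ties are broken in favor of the earliest candidate.

\begin{algorithm}[h]
\caption{Annealed Block Minimization (ABM)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $F$, $\cC$, $u^0$, $\Lambda$, $\sigma$, $p$ and the tilt $\xi$.
\STATE Draw $T$ uniformly from $\{M+1,\dots,2M\}$, and draw independent $\zeta_1,\dots,\zeta_T\sim\cN(0,\tau^2I_N)$.
\STATE Set $u_0=u^0$ and $\xi_t=\xi-\sum_{s=t+1}^T\zeta_s$ for $0\le t\le T$.
\FOR{stage $t=1$ to $T$}
\IF{$\|\xi_t\|>1/(4\Lambda)$}
\STATE $u_t\leftarrow$ the best of $u_0,\dots,u_{t-1}$ for $F_{\xi_t}$.
\ELSE
\STATE $u'\leftarrow$ the result of $J$ sweeps $S_{\xi_t}$ from $u_{t-1}$.
\STATE $u\leftarrow$ the best of $u_0,\dots,u_{t-1},u'$ for $F_{\xi_t}$.
\STATE While $\|S_{\xi_t}(u)-u\|>\delta$, set $u\leftarrow S_{\xi_t}(u)$. Then set $u_t\leftarrow u$.
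\ENDIF
\ENDFOR
\STATE Output $u^{(0)}=u_T$ and $u^{(k+1)}=S_\xi(u^{(k)})$ for $k=0,1,\dots$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:analysis}
Assumption \ref{a2} is in force for all upper bounds. We measure cost by the number of sweeps and objective evaluations, in real arithmetic.

\subsection{Convergence Properties}
\begin{lemma}[Objective Decrease]\label{lem:dec}
Suppose that $\|\xi\|\le1/(4\Lambda)$, $u\in\cK$ and $F_\xi(u)\le F(u^0)+\frac12$. Then $S_\xi(u)\in\cK$ and
\begin{equation}\label{eq:dec}
F_\xi(S_\xi(u))\le F_\xi(u)-\tfrac\Lambda4\|S_\xi(u)-u\|^2 .
\end{equation}
These hypotheses hold at every sweep of every stage. Each stage uses at most $J+5\delta^{-2}$ sweeps, and $F_{\xi_t}(u_t)\le F_{\xi_t}(u_s)$ for all $s\le t$.
\end{lemma}
The walk in Algorithm \ref{alg} is built backward from $\xi$. To analyze it, we define the \emph{free process}. Here $\xi_0\sim\cN(0,\sigma^2I_N)$, the steps $\zeta_1,\dots,\zeta_{3M}$ and the time $T$ are independent. We set $\xi_t=\xi_{t-1}+\zeta_t$ and run all $3M$ stages.
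\begin{lemma}[Reversal of the Walk]\label{lem:tv}
The laws of $(T,\xi_0,\dots,\xi_T)$ in Algorithm \ref{alg} and in the free process are within $p/10$ in total variation.
\end{lemma}
Thus the input may be treated as a typical point of a walk with independent increments. The next three lemmas concern the free process.
\begin{lemma}[Slow Drift]\label{lem:drift}
The sequence $\Phi_t=\EE F_{\xi_t}(u_t)$ is nonincreasing, and $\Phi_0-\Phi_{3M}\le\Lambda+1$. For every integer $1\le d\le M$,
\[
\EE\|u_T-u_{T-d}\|\le6\Lambda B^2\,\tau\sqrt d .
\]
\end{lemma}
This is the central estimate. On average, the computed solution moves only polynomially faster than the tilt. The constant is the same on every time scale, although the solution may jump between basins.

Write $q_t=Q_{\xi_t}(u_t)$. Call stage $t$ \emph{clean} if $\|\xi_t\|\le1/(8\Lambda)$ and every block of $q_t$ is farther than $3r_m$ from its walls. At a clean stage, $P$ agrees on the ball of radius $3r_m$ around $q_t$ with the orthogonal projection $A_t$ onto one affine subspace. Let $V_t$ be the linear space parallel to that subspace.
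\begin{lemma}[Distance from the Walls]\label{lem:clean}
Stage $T$ is clean with probability at least $1-p/2-2m/B$.
\end{lemma}
Hence the activation pattern and the set of tight inequalities are settled with a margin. The proof shows that the number of blocks near a wall halves from each scale $r_i$ to the next. This is the only source of the exponent $\log N$.

Put $\kappa=\Lambda/(2J)$. Call a clean stage \emph{curved} if $\ip{v}{\nabla^2F(u_t)v}\ge\kappa\|v\|^2$ for all $v\in V_t$.
\begin{lemma}[Positive Curvature]\label{lem:curv}
The probability that stage $T$ is clean but not curved is at most $1/B$.
\end{lemma}
This lemma excludes both saddles and flat directions. It takes the place of an assumption of local strong convexity.

\subsection{Convergence of the ABM Algorithm}
\begin{theorem}[Linear Convergence to a Local Minimizer]\label{thm:main}
For Problem \ref{p3}, the $T$ stages of Algorithm \ref{alg} cost at most $B^{49(m+1)}$. This is $B^{O(\log N)}$ in general and $B^{98}$ for thin instances. With probability at least $1-p$ over $\xi$ and the algorithm, there is a point $u^*\in\cK$ with $F_\xi(u^*)\le F_\xi(u^0)$ such that

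(a) $F_\xi(u)\ge F_\xi(u^*)+B^{-4}\|u-u^*\|^2$ for all $u\in\cC$ with $\|u-u^*\|\le r_m/2$, and

(b) $\|u^{(k)}-u^*\|\le\bigl(1-\frac1{4B^4}\bigr)^k$ for all $k\ge0$.
\end{theorem}
The target accuracy is independent of $\sigma$. In particular, it can be exponentially smaller than the perturbation. We next bound $\Lambda$, and hence $B$, for networks.
\begin{theorem}[Deep Networks]\label{thm:net}
Let $R$ be the square loss or the softmax cross-entropy loss, let $\Omega_l=\frac\lambda2\|W_l\|^2$ with $\lambda>0$, and put
\[
\Gamma=2+N+\|x\|+\|y\|+F(u^0)+\varepsilon+\rho+\rho^{-1}+\lambda+\lambda^{-1},
\]
where $N$ counts the variables of Problem \ref{p2}. If $\gamma>0$, add $\gamma+\gamma^{-1}$ to $\Gamma$. Theorem \ref{thm:main} applies in the following cases.

(a) Problem \ref{p2} with ReLU activations. Here $\Lambda=\Gamma^{O(1)}$ if $\gamma>0$, and $\Lambda=\Gamma^{O(L)}$ if $\gamma=0$.

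(b) Problem \ref{p2} with tanh or sigmoid activations. Here $\Lambda=\Gamma^{O(1)}$, and the instance is thin if $\varepsilon\le B^{-20}$.

(c) Problem \ref{p1} with tanh or sigmoid activations, viewed as a function of the weights alone. Here $\Lambda=\Gamma^{O(L)}$, and the instance is thin.

All implied constants are absolute.
\end{theorem}
The bounds $\Gamma^{O(1)}$ contain no product of layer norms, so they have no exponential dependence on the depth. In case (c), the tilt only moves the center of the weight decay to $\xi/\lambda$. At fixed depth, an exact local minimizer of this ordinary training objective is therefore computable in smoothed polynomial time. The next theorem shows that case (c) has no ReLU analogue.
\begin{theorem}[Hardness without the Relaxation]\label{thm:hard}
Consider Problem \ref{p1} with $n$ samples, one hidden ReLU unit, the square loss and strongly convex quadratic regularizers. Let a feasible starting point with objective value $F_0$ be given. It is NP-hard to output a point within distance $1/(100n)$ of a feasible point that has objective value at most $F_0+1$ and is a local minimizer for some tilt of all variables with $\|\xi\|\le1/(32n)$.
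\end{theorem}
The hardness holds even if the algorithm chooses the tilt. On the same instances, Problem \ref{p2} has polynomial $\Lambda$ whenever $\varepsilon$, $\rho$ and $1/\rho$ are polynomially bounded. In Problem \ref{p1}, many kinks can meet at one point in an arbitrary arrangement. In Problem \ref{p2}, every kink has its own coordinates.

\subsection{Discussion}
\noindent\textbf{1. ABM versus mDLAM}

The linear rate of ABM holds with active inequalities, needs no local convexity assumption, and starts within an explicit time. ABM also updates $z_l$ and $a_l$ jointly, because separate updates can stall. For example, minimize $z^2+(a-2)^2$ subject to $|a-\max(z,0)|\le1$. Every point $(z,z+1)$ with $0\le z\le1$ is optimal in each variable separately, but only $z=\frac12$ gives a local minimizer.

\noindent\textbf{2. ABM versus SGD}

The guarantees of \cite{jin,zhang20} are approximate stationarity conditions and cost a power of $1/\eta$. Theorem \ref{thm:main} bounds the distance to a true local minimizer, and its dependence on the accuracy is $\log(1/\eta)$. The price is a perturbed instance and a much longer initial phase.

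\noindent\textbf{3. Problem \ref{p2} versus Problem \ref{p1}}

At $u^*$, freeze the offsets $c_l=z_l-W_la_{l-1}$ and $b_l=a_l-h_l(z_l)$. They satisfy $\sum_l\|c_l\|^2\le2(F(u^0)+1)/\rho$ and $\|b_l\|_\infty\le\varepsilon$. The set defined by $z_l=W_la_{l-1}+c_l$ and $a_l=h_l(z_l)+b_l$ is feasible, and the penalty is constant on it. So the computed weights are an exact strict local minimizer of the tilted objective of an unrelaxed network with small offsets. We do not claim that they are near a local minimizer for zero offsets. By Theorem \ref{thm:hard}, that would be NP-hard to guarantee.

\section{Conclusion}\label{sec:conclusion}
After an arbitrarily small random tilt, the inequality-constrained training problem can be solved to an exact local minimizer, at a linear rate and within an explicit time. For ReLU networks, the same task is NP-hard without the relaxation. The results concern complexity: the exponents are large and not optimized, we report no experiments, and the minimizer need not be global. We have not obtained a polynomial bound for ReLU networks or for general boxes. It would follow from a version of Lemma \ref{lem:clean} with $m=O(1)$.

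\appendix
\section*{Appendix}
\section{Definitions}
\begin{definition}[Simple Set]\label{def:simple}
A nonempty closed subset of $\RR$ or $\RR^2$ is simple if it comes with a Borel nearest-point map, at most seven hyperplanes (its walls), and at most seven orthogonal projections onto affine subspaces, with the following two properties. At every point, the nearest-point map agrees with one of these projections. On each connected component of the complement of the walls, it agrees with a single one.
\end{definition}
\begin{definition}[Critical Block]
A block is $r$-critical at $q\in\RR^N$ if the corresponding component of $q$ is within distance $r$ of one of its walls.
\end{definition}

\section{Preliminary Results}
We use two consequences of Assumption \ref{a2} repeatedly. On a ball of radius $4$ around a point of $\cK$, the map $Q_\xi$ is $\frac32$-Lipschitz. If $u\in\cK$ and $\|v\|\le4$, then
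\begin{equation}\label{eq:taylor}
\|\nabla F(u+v)-\nabla F(u)-\nabla^2F(u)v\|\le\tfrac\Lambda2\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:simple}
The real line, closed intervals and the tubes of leaky ReLUs are simple.
\end{lemma}
\begin{proof}
The real line needs no walls, and the walls of an interval are its endpoints. Consider the tube of $h(t)=\max(t,ct)$. A point of the tube is its own projection.

For a point below the tube, the nearest point of the convex wedge $\{a\ge h(z)-\varepsilon\}$ lies on the boundary of that wedge, and hence in the tube. It is the projection onto one of the two lower edge lines or onto the lower vertex. These cases are separated by the normals to the two edges at the vertex.

A point above the tube lies in the open wedge $\{a>h(z)+\varepsilon\}$. The nearest point outside this wedge is the projection onto the closer of the two upper edge lines. It lies on the boundary of the wedge, and hence in the tube. These cases are separated by the bisector, on which we fix one choice.

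The four edge lines, the two normals and the bisector give seven walls. Six projections are used.
\end{proof}

Let $d_i=\sigma_i^2/\tau^2$. This is an integer between $1$ and $M$, and $d_i$ steps of the walk have covariance $\sigma_i^2I_N$.

\begin{lemma}\label{lem:ball}
In the free process, fix $t=s+d_i$ and condition on the history up to stage $s$. Let $A$ be an orthogonal projection onto an affine subspace, and let $E$ be an affine subspace of codimension $k\ge1$, both determined by this history. The conditional probability that
\[
\|u_t-u_s\|\le r_i,\qquad \|u_t-Aq_t\|\le B^{-4}\sigma_i,\qquad \operatorname{dist}(q_t,E)\le B^{-4}\sigma_i
\]
all hold is at most $B^{-3k}$.
\end{lemma}
\begin{proof}
Let $H=\nabla^2F(u_s)$, and define
\[
\Psi(q)=\nabla F(u_s)+H(Aq-u_s)+\Lambda(q-Aq).
\]
This affine map is determined by the history and is $\frac32\Lambda$-Lipschitz. By the definition of $q_t$, we have $\xi_t=\nabla F(u_t)+\Lambda(q_t-u_t)$. Therefore
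\[
\xi_t-\Psi(q_t)=\bigl[\nabla F(u_t)-\nabla F(u_s)-H(u_t-u_s)\bigr]+(H-\Lambda I)(u_t-Aq_t).
\]
By \eqref{eq:par}, $r_i^2\le B^{-4}\sigma_i$. On the event in question, \eqref{eq:taylor} then gives
\[
\operatorname{dist}(\xi_t,\Psi(E))\le\bigl(\tfrac12+\tfrac32+\tfrac32\bigr)\Lambda B^{-4}\sigma_i\le B^{-3}\sigma_i .
\]
The affine subspace $\Psi(E)$ has codimension at least $k$, and $\xi_t$ is conditionally $\cN(\xi_s,\sigma_i^2I_N)$. So $k$ independent Gaussian coordinates must each fall in a fixed interval of length $2B^{-3}\sigma_i$. This has probability at most $(2B^{-3}/\sqrt{2\pi})^k\le B^{-3k}$.
\end{proof}

\section{Main Proofs}
\noindent\textbf{Proof of Lemma \ref{lem:dec}}
\begin{proof}
Let $q=Q_\xi(u)$ and $v=S_\xi(u)-u$. Since $u$ is feasible, $\|u+v-q\|\le\|u-q\|\le2$. Hence $\|v\|\le4$, and expanding the squares gives $\ip{\nabla F_\xi(u)}{v}\le-\frac\Lambda2\|v\|^2$. The Hessian bound now yields \eqref{eq:dec}. Moreover,
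\[
F(u+v)\le F(u^0)+\tfrac12+\|\xi\|(\Lambda+4)\le F(u^0)+1,
\]
so $u+v\in\cK$.

We show by induction that $F(u_t)\le F(u^0)+\frac14$ for all $t$. If $\|\xi_t\|>1/(4\Lambda)$, then $u_t$ is an earlier point. Otherwise, every earlier point has $F_{\xi_t}\le F(u^0)+\frac12$, so the first part applies to all sweeps of stage $t$. Lines 8 and 9 give $F_{\xi_t}(u_t)\le F_{\xi_t}(u_s)$ for $s\le t$. Taking $s=0$ completes the induction.

Finally, Line 9 starts from a value at most $\Lambda$, and $F_{\xi_t}\ge-\frac14$ on $\cK$. Each accepted sweep gains more than $\Lambda\delta^2/4$. So this line uses at most $5\delta^{-2}$ sweeps.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:tv}}
\begin{proof}
The variables $(T,\zeta_1,\dots,\zeta_T)$ have the same law in both processes. Condition on them, and let $Z=\sum_{t\le T}\zeta_t$. Then $\xi_0$ is $\cN(-Z,\sigma^2I_N)$ in the algorithm and $\cN(0,\sigma^2I_N)$ in the free process. These laws are within $\|Z\|/(\sigma\sqrt{2\pi})$ in total variation. Since $\EE\|Z\|\le\tau\sqrt{2MN}=\sqrt{2N}/B$, the total distance is at most
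\[
\frac{\sqrt{N/\pi}}{\sigma B}\le\frac{p}{\sqrt{\pi\Lambda}}\le\frac p{10}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:drift}}
\begin{proof}
For $s<t$, the increment $\xi_t-\xi_s$ has mean zero and is independent of the bounded vector $u_s$. Therefore
\begin{equation}\label{eq:gain}
\Phi_s-\Phi_t=\EE\bigl[F_{\xi_t}(u_s)-F_{\xi_t}(u_t)\bigr].
\end{equation}
The integrand is nonnegative by Lemma \ref{lem:dec}, so $\Phi_t$ is nonincreasing. Also $\Phi_0=F(u^0)\le\Lambda$ and $\Phi_{3M}\ge-\Lambda\EE\|\xi_{3M}\|\ge-2\Lambda\sigma\sqrt N\ge-1$.

Fix $t\in\{M+1,\dots,2M\}$, and put $s=t-d$ and $t'=t+d$. Let
\[
G=F_{\xi_t}(u_s)-F_{\xi_t}(u_t)\ge0,\qquad Z=\ip{\xi_{t'}-\xi_t}{u_s-u_t}.
\]
Then $F_{\xi_{t'}}(u_t)-F_{\xi_{t'}}(u_s)=Z-G$. For the tilt $\xi_{t'}$, the point $u_{t'}$ is at least as good as both $u_s$ and $u_t$. Hence
\[
F_{\xi_{t'}}(u_t)-F_{\xi_{t'}}(u_{t'})\ge\max(0,Z-G)\ge\max(0,Z)-G .
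\]
Taking expectations and using \eqref{eq:gain} twice gives $\EE\max(0,Z)\le\Phi_s-\Phi_{t'}$.

Given the history up to stage $t$, the variable $Z$ is a centered Gaussian with standard deviation $\tau\sqrt d\,\|u_t-u_s\|$. It follows that
\[
\frac{\tau\sqrt d}{\sqrt{2\pi}}\,\EE\|u_t-u_{t-d}\|\le\Phi_{t-d}-\Phi_{t+d}.
\]
Average over the $M$ values of $t$. Each difference $\Phi_j-\Phi_{j+1}$ is counted at most $2d$ times. So the average of the right side is at most $2d(\Lambda+1)/M=2(\Lambda+1)B^2\tau^2d$. The claim follows because $2\sqrt{2\pi}(\Lambda+1)\le6\Lambda$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:clean}}
\begin{proof}
Let $\mathcal G$ be the event $\|\xi_T\|\le1/(8\Lambda)$. Given $T$, the coordinates of $\xi_T$ are independent centered Gaussians of variance at most $\sigma^2+2B^{-2}\le2\Lambda^{-6}$. So $\mathcal G$ fails only if a standard Gaussian vector has norm above $8\Lambda\ge\sqrt N+7\Lambda$. By Gaussian concentration, this has probability at most $e^{-49\Lambda^2/2}\le p/2$. On $\mathcal G$, Line 9 ensures that $\|u_T-P(q_T)\|\le\delta$.

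Fix $i<m$ and let $s=T-d_i$. Let $\mathcal D_i$ be the event
\[
\|u_T-u_s\|+\|\xi_T-\xi_s\|\le r_i/2 .
\]
By Lemma \ref{lem:drift}, the left side has mean at most $7\Lambda B^2\sigma_i$. By Markov's inequality, $\mathcal D_i$ fails with probability at most $14\Lambda/B^2\le1/B$. On $\mathcal D_i$ we have $\|q_T-q_s\|\le r_i$.

\emph{General instances.} Let $c_i$ be the number of $3r_i$-critical blocks at $q_T$. We claim that
\begin{equation}\label{eq:half}
\Pr\bigl(\mathcal G\cap\mathcal D_i\cap\{c_{i+1}>c_i/2\}\bigr)\le1/B .
\end{equation}
Condition on $T$ and on the history up to stage $s$. Let $I$ be the set of $2r_i$-critical blocks at $q_s$, and let $k=\lfloor|I|/2\rfloor+1$. Both are now fixed.

Suppose that the event in \eqref{eq:half} occurs. Every block of $I$ is $3r_i$-critical at $q_T$, so $|I|\le c_i$ and hence $c_{i+1}\ge k$. Since $3r_{i+1}\le r_i$, every block that is $3r_{i+1}$-critical at $q_T$ belongs to $I$. Choose $k$ such blocks, and for each of them a wall within distance $3r_{i+1}$. These walls constrain disjoint sets of coordinates. They therefore define an affine subspace $E\subset\RR^N$ of codimension $k$, with
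\[
\operatorname{dist}(q_T,E)\le3r_{i+1}\sqrt N=3\sqrt NB^{-8}\sigma_i\le B^{-4}\sigma_i .
\]
In a block outside $I$, no wall separates $q_T$ from $q_s$, so the same affine projection applies at both points. In a block of $I$, one of at most seven projections applies at $q_T$. Thus $P(q_T)=Aq_T$ for one of at most $7^{|I|}$ fixed maps $A$, and $\|u_T-Aq_T\|\le\delta\le B^{-4}\sigma_i$.

There are at most $8^{|I|}$ choices of $E$. So the number of pairs $(A,E)$ is at most $56^{|I|}\le56^{2k}$. Lemma \ref{lem:ball} and a union bound give conditional probability at most $(56^2B^{-3})^k\le1/B$. This proves \eqref{eq:half}.

Outside an event of probability $p/2+2m/B$, the event $\mathcal G$ holds and $c_{i+1}\le c_i/2$ for all $i<m$. Then $c_m\le N2^{-m}<1$, so stage $T$ is clean.

\emph{Thin instances.} Here $m=1$ and $i=0$. Let $A$ be the projection that sets all constrained coordinates to zero. On $\mathcal G$,
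\[
\|u_T-Aq_T\|\le\delta+\varepsilon\sqrt N\le B^{-4}\sigma_0 .
\]
There are at most $2N$ walls. Each defines a hyperplane $E$ of $\RR^N$, and $3r_1\le B^{-4}\sigma_0$. Apply Lemma \ref{lem:ball} with $k=1$ to each of them. The probability that $\mathcal G\cap\mathcal D_0$ holds and some block is $3r_1$-critical at $q_T$ is then at most $2NB^{-3}\le1/B$. Adding the failure probabilities of $\mathcal G$ and $\mathcal D_0$ gives the claim.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:curv}}
\begin{proof}
Fix $t\le2M$, and condition on a history in which stage $t$ is clean but not curved. Let $\Pi$ be the orthogonal projection onto $V_t$, and let $H=\nabla^2F(u_t)$. There is a unit vector $v\in V_t$ with $\Pi Hv=\mu v$ and $\mu<\kappa$. The next step $\zeta=\zeta_{t+1}$ satisfies
\[
\ip{v}{\zeta}\ge\tau\qquad\text{and}\qquad\|\zeta\|\le\Lambda\tau
\]
with probability at least $0.15-N/\Lambda^2\ge1/8$. Assume that it does. Then $\|\xi_{t+1}\|\le1/(4\Lambda)$, so Line 7 computes $w_0=u_t$ and $w_{j+1}=S_{\xi_{t+1}}(w_j)$ for $j<J$.

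We claim that $\|w_j-w_0\|\ge\varrho:=J\tau/(4\Lambda)$ for some $j\le J$. Suppose not. Then $\|Q_{\xi_{t+1}}(w_j)-q_t\|\le\frac32\varrho+\tau\le r_m$, so every sweep uses the projection $A_t$. By \eqref{eq:taylor},
\[
w_{j+1}=A_tq_t+\Pi\bigl[(I-H/\Lambda)(w_j-w_0)+\zeta/\Lambda+e_j\bigr],\qquad\|e_j\|\le\varrho^2/2 .
\]
We have $\|A_tq_t-w_0\|\le\delta$, and $w_j$ lies in the range of $A_t$ for $j\ge1$. So the component of $w_j-w_0$ orthogonal to $V_t$ has norm at most $\delta$. For $\alpha_j=\ip{v}{w_j-w_0}$, this gives
\[
\alpha_{j+1}\ge\Bigl(1-\frac\mu\Lambda\Bigr)\alpha_j+\frac\tau\Lambda-\frac32\delta-\frac{\varrho^2}2\ge\Bigl(1-\frac\mu\Lambda\Bigr)\alpha_j+\frac\tau{2\Lambda},
\]
where we used $\delta=\tau/B$ and $\tau\le B^{-12}$. By induction $\alpha_j\ge0$, so we may replace $1-\mu/\Lambda$ by $1-1/(2J)$. Since $(1-1/(2J))^j\ge\frac12$ for $j\le J$, we obtain $\alpha_J\ge J\tau/(4\Lambda)=\varrho$. This contradiction proves the claim.

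By \eqref{eq:dec} and the Cauchy--Schwarz inequality,
\[
F_{\xi_{t+1}}(u_t)-F_{\xi_{t+1}}(u_{t+1})\ge\frac\Lambda4\sum_{j<J}\|w_{j+1}-w_j\|^2\ge\frac{\Lambda\varrho^2}{4J}=\frac{J\tau^2}{64\Lambda}.
\]
Let $p_t$ be the probability that stage $t$ is clean but not curved. The integrand in \eqref{eq:gain} is always nonnegative, so $\Phi_t-\Phi_{t+1}\ge p_tJ\tau^2/(512\Lambda)$. Averaging over $M<t\le2M$ bounds the required probability by
\[
\frac{512\Lambda(\Lambda+1)}{MJ\tau^2}=\frac{512\Lambda(\Lambda+1)}{B^2}\le\frac1B.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}}
\begin{proof}
There are at most $2M$ stages. Each uses at most $J+5\delta^{-2}$ sweeps and $2M+1$ objective evaluations. The total is at most $12M\delta^{-2}=12B^{48(m+1)}\le B^{49(m+1)}$.

Whether stage $T$ is clean and curved is determined by $(T,\xi_0,\dots,\xi_T)$. By Lemmas \ref{lem:tv}, \ref{lem:clean} and \ref{lem:curv}, this fails in Algorithm \ref{alg} with probability at most $p/10+p/2+(2m+1)/B\le p$. Assume that it holds, and recall that $\xi_T=\xi$.

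Write $r=r_m$, $A=A_T$ and $V=V_T$. On the ball of radius $r$ around $u_T$, we have $S_\xi=A\circ Q_\xi$. On the same ball, $\ip{v}{\nabla^2F\,v}\ge(\kappa-\Lambda r)\|v\|^2\ge\frac\kappa2\|v\|^2$ for $v\in V$, because $r\le B^{-8}$.

(b). Take two points of this ball that lie in the range of $A$. Their difference lies in $V$. The map $S_\xi$ multiplies it by the compression of $I-\bar H/\Lambda$ to $V$, where $\bar H$ is the average Hessian on the segment between them. So their distance shrinks by the factor $\theta=1-\kappa/(2\Lambda)=1-1/(4J)$.

We have $\|u^{(1)}-u^{(0)}\|\le\delta$, and hence $\|u^{(2)}-u^{(1)}\|\le\frac32\delta$. The iterates with $k\ge1$ lie in the range of $A$. By induction, $\|u^{(k+1)}-u^{(k)}\|\le2\delta\theta^k$, and all iterates stay within $8J\delta=8r/B\le r/2$ of $u_T$. They converge to a fixed point $u^*$ of $S_\xi$, and $\|u^{(k)}-u^*\|\le8J\delta\theta^k\le\theta^k$. Lemma \ref{lem:dec} gives $u^*\in\cK$ and $F_\xi(u^*)\le F_\xi(u^0)$.

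(a). Let $q^*=Q_\xi(u^*)$ and $\nu=q^*-u^*$. Then $\nu\perp V$ and $\nabla F_\xi(u^*)=-\Lambda\nu$. Since $\|q^*-q_T\|\le r$, we have $P=A$ on the ball of radius $2r$ around $q^*$.

Let $u\in\cC$ with $\|u-u^*\|\le r/2$. Write $u-u^*=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. Put $w=rv_2/\|v_2\|$, or $w=0$ if $v_2=0$. The nearest feasible point to $q^*+v_1+w$ is $u^*+v_1$. Comparing it with $u$ gives $\|v_2-\nu-w\|^2\ge\|\nu+w\|^2$, that is,
\[
-\ip{\nu}{v_2}\ge r\|v_2\|-\tfrac12\|v_2\|^2 .
\]
The segment from $u^*$ to $u$ lies within distance $r$ of $u_T$. Taylor's theorem therefore gives
\begin{align*}
F_\xi(u)-F_\xi(u^*)&\ge\Lambda\bigl(r\|v_2\|-\tfrac12\|v_2\|^2\bigr)+\tfrac\kappa4\|v_1\|^2-\tfrac\Lambda2\|v_1\|\|v_2\|-\tfrac\Lambda4\|v_2\|^2\\
&\ge\tfrac\kappa4\|v_1\|^2+\tfrac38\Lambda r\|v_2\|\ \ge\ \tfrac\kappa4\|u-u^*\|^2 .
\end{align*}
Finally, $\kappa/4=\Lambda/(8B^4)\ge B^{-4}$.
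\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:net}}
\begin{proof}
On $\cK$, every term of $F$ is at most $F(u^0)+1$. This bounds $\|W_l\|$ and $\|z_l-W_la_{l-1}\|$ by $\Gamma^{O(1)}$. If the activations are bounded or $\gamma>0$, then also $\|a_l\|\le\Gamma^{O(1)}$, and hence $\|z_l\|\le\Gamma^{O(1)}$. For ReLU with $\gamma=0$, we have $\|a_l\|\le\|z_l\|+\varepsilon\sqrt N$, and induction on $l$ gives the bound $\Gamma^{O(L)}$. These estimates bound the diameter of $\cK$.

The objective is the sum of the loss and a polynomial of degree four in the $W_l,z_l,a_l$. Tanh, sigmoid and the single-sample cross-entropy loss have bounded derivatives of orders one to three. So the first three derivatives of $F$ near $\cK$ are bounded by a fixed polynomial in $\Gamma$ and the diameter. With Lemma \ref{lem:simple}, this proves (a) and (b).

In (c), every block is $\RR$, and the weights near $\cK$ are bounded by $\Gamma^{O(1)}$. Suppose that the derivatives of $a_{l-1}$ in the weights of orders $j=1,2,3$ are bounded by $D^j$, where $D\ge1$. By the chain rule, those of $a_l$ are bounded by $(\Gamma^{O(1)}D)^j$. Induction on $l$ gives $\Lambda=\Gamma^{O(L)}$.
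\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:hard}}
\begin{proof}
It is NP-hard to decide whether a simple graph on vertices $1,\dots,d$, with edge set $\mathcal E$, has a cut with at least $k$ edges \cite{garey}. For $w=(w_0,\dots,w_d)$, define
\[
g(w)=\sum_{ij\in\mathcal E}|w_i-w_j|-\bigl(2k-\tfrac12\bigr)|w_0|-d\sum_{i=1}^d\max(|w_i|-|w_0|,0).
\]
Let $\chi\in\{0,\pm1\}^{d+1}$ be nonzero. If $\chi_0=0$, then $g(\chi)\le-1$, because all degrees are below $d$. Otherwise $g(\chi)$ is an integer plus $\frac12$. In both cases $|g(\chi)|\ge\frac12$. The convex function $\sum_{ij\in\mathcal E}|w_i-w_j|$ attains its maximum over $[-1,1]^d$ at a vertex, where it equals twice the size of a cut. So some $\chi$ has $g(\chi)>0$ if and only if a cut with at least $k$ edges exists.

\emph{The network.} We have $\max(|w_i|-|w_0|,0)=\frac12|w_i+w_0|+\frac12|w_i-w_0|-|w_0|$. Hence $g(w)=\sum_{j=1}^sy_j|\ip{x_j}{w}|$, where $s=|\mathcal E|+2d+1$ and each $x_j$ is $e_0$ or a sum or difference of two coordinate vectors. Use the $n=2s$ samples $(\pm x_j,y_j)$, with weights $W_1=w^T$ and $W_2=v\in\RR$. Let
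\[
F_0=\sum_jy_j^2,\qquad R=\tfrac12\|z_2-y\|^2,\qquad \Omega_1=\tfrac12\|w\|^2,\qquad \Omega_2=4(F_0+1)(v-1)^2 .
\]
Start from $(w,v)=(0,1)$, where the objective equals $F_0$. In general, the objective is
\[
F_0-v\,g(w)+\frac{v^2}2\sum_j\ip{x_j}{w}^2+\tfrac12\|w\|^2+\Omega_2(v).
\]
If its value is at most $F_0+1$, then $\frac12\le v\le\frac32$. For such a fixed $v$, the vector $(w,v,z_1,a_1,z_2)$ is an $8\sqrt s$-Lipschitz function of $w$. Also $\|\chi\|\le\sqrt s$. So along a direction $\pm\chi$, the tilt changes at rate at most $8s\|\xi\|\le\frac18$.

\emph{Its local minimizers.} Let $(w,v)$ be a local minimizer as in the theorem. If $w=0$, then no $\chi$ has $g(\chi)>0$. Otherwise, the tilted objective would decrease along $\chi$ at rate at least $\frac14-\frac18$. So no cut with at least $k$ edges exists.

If $w\ne0$, let $\chi_i=\operatorname{sign}(w_i)$ when $|w_i|=\|w\|_\infty$, and $\chi_i=0$ otherwise. The entries of $\chi$ are obtained from those of $w$ by one odd nondecreasing function. Therefore $\ip{x_j}{w}\ip{x_j}{\chi}\ge0$, and $\ip{x_j}{\chi}=0$ whenever $\ip{x_j}{w}=0$. It follows that $g(w+t\chi)=g(w)+t\,g(\chi)$ for small $|t|$. The untilted objective thus has the two-sided derivative $\beta-v\,g(\chi)$ along $\chi$, where
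\[
\beta=\ip{w}{\chi}+v^2\sum_j\ip{x_j}{w}\ip{x_j}{\chi}\in\bigl[0,\,10s\|w\|_\infty\bigr].
\]
Local minimality gives $|\beta-v\,g(\chi)|\le\frac18$. Since $|v\,g(\chi)|\ge\frac14$ and $\beta\ge0$, we must have $g(\chi)>0$ and $\beta\ge\frac18$. So a cut with at least $k$ edges exists, and $\|w\|_\infty\ge1/(80s)=1/(40n)$.

Consequently, $\|w\|_\infty\ge1/(40n)$ if such a cut exists, and $w=0$ if it does not. A point within distance $1/(100n)$ of the local minimizer distinguishes the two cases.
\end{proof}

\end{document}
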